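\documentclass[12pt,oneside]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\T}{^{\scriptscriptstyle T}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pr}{pr}

\title[Robust estimation for clustered data]{Robust estimation of the mean for multivariate clustered data: minimax rates and the number of clusters}
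\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the minimax error for the common mean of $N$ observations in $\R^d$, grouped in $n$ independent clusters, when $k$ of them are replaced by arbitrary points. Only bounds on the variances and on the intra-cluster covariances are assumed. The result holds up to constants, at a fixed high confidence level, for all cluster sizes, all dimensions and all $k<N/2$. For clusters of size $m$, variances at most $1$, covariances at most $r$ and $\ve=k/N\le1/4$, the squared error has order $\ve+d(r+1/m)/n+\ve d/n$. Dimension-free robustness thus requires a number of clusters of order $d$, even for uncorrelated observations. If the observations are identically distributed and all their transforms have intra-cluster correlation at most $r\ge1/m$, the last term becomes $\Lambda^{2/3}+\Lambda$, with $\Lambda=\ve d\sqrt r/n$. The rates are attained by weighted estimators which use $k$ and the assumed bounds and, given their weights, run in polynomial time.
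\end{abstract}

\keywords{Clustered data, Minimax rate, Weighted estimator, Breakdown point, High dimension}
\subjclass[2020]{62G35, 62C20, 62H12}
\maketitle

\section{Introduction}

Robust estimation of location goes back to \citet{Hu64}, and its classical theory is set out in \citet{Hu81} and \citet{Ha86}. More recent work, starting with \citet{DKK16} and \citet{LRV16}, gives computable estimators for which the cost of outliers depends little, or not at all, on the dimension. Suppose that a small fraction $\ve$ of $N$ i.i.d.\ observations in $\R^d$, with covariance matrix at most $I$, is replaced by arbitrary points. The optimal squared error for the mean then has order $\ve+d/N$ \citep{DKP20,LM21,DL22}. For $\ve$ close to $1/2$, we refer to \citet{CSS24} and, in the Gaussian case, to \citet{PN26}.

Independence fails when observations come in clusters. \citet{NLO07a,NLO07b} study the spatial median and its weighted version in this setting, and \citet{EBG14} treat general weighted M-estimators. The latter authors put conditions only on the marginal law and on the laws of pairs within a cluster. They show that this suffices for asymptotic normality in fixed dimension, and that efficient weights lower the breakdown point. The high-dimensional results known to us for contaminated groups assume independence inside each group \citep{QV18,ABLY26}. The closest one is that of \citet{ABLY26}, who obtain a dimension-free error from groups of equal size when both whole groups and single observations are corrupted. In related directions, \citet{CLC25} weight independent observations with unequal contamination probabilities, and \citet{KS21} prove impossibility results for large clusters without outliers.

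We ask whether information on pairs is enough for robust estimation in large dimension. Consider $n$ clusters of size $m$, with variances at most $1$ and intra-cluster covariances at most $r$ in every direction, and set $\tau=r+(1-r)/m$. Replacing $N$ by the effective sample size $n/\tau$ \citep{Ki65} suggests the rate $\ve+d\tau/n$. We prove that, for $\ve\le1/4$ and at a fixed high confidence level, the minimax squared error has order
\begin{equation}\label{e11}
\ve+\frac{d\tau}{n}+\frac{\ve d}{n}.
\end{equation}
The last term does not decrease with $m$, and it is present when $r=0$. It does not disappear either if the observations are identically distributed and \emph{every} function of them has intra-cluster correlation at most $r$. In that case, for $r\ge 1/m$, the rate is
\begin{equation}\label{e12}
\ve+\frac{dr}{n}+\Big(\frac{\ve d\sqrt r}{n}\Big)^{2/3}+\frac{\ve d\sqrt r}{n}.
\end{equation}

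We first define a weighted estimator. We then determine the minimax error under covariance bounds alone, for arbitrary cluster sizes and any proportion of outliers below one half. This gives \eqref{e11} and, for errors below a constant, explicit optimal weights. Finally, we prove \eqref{e12}.

Several tools come from the independent case. The estimator builds on medians of means and their semidefinite relaxations \citep{LM19,Ho20,CFB19,DL22}. It cleans the data at two levels, as do \citet{ABLY26} by other means. The lower bounds use the posterior symmetrization of \citet{PN26}, and one of them uses Hermite expansions in the spirit of \citet{DKS17}.

\section{The framework}

The sample $X$ consists of $n$ independent clusters $X_i=(X_{i1},\dots,X_{im_i})$. All the $N=\sum_i m_i$ observations take values in $\R^d$ and have the same mean $\theta\in\R^d$. We fix an integer $0\le k<N/2$ and set $\ve=k/N$. As in the replacement model of \citet{DH83}, we observe an arbitrary element $Y$ of the set $\cY_k(X)$ of samples which differ from $X$ in at most $k$ points. Cluster labels are not altered.

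\begin{defi}\label{d21}
Let $0<\delta\le10^{-4}$. The minimax error $R(\cC)$ over a class $\cC$ of laws of $X$ is the infimum of the numbers $t$ for which some Borel estimator $\widehat\theta$ satisfies
$$
\Pp\Big(\sup_{Y\in\cY_k(X)}\|\widehat\theta(Y)-\theta\|^2>t\Big)\le\delta\quad\text{for all }\Pp\in\cC .
$$
\end{defi}
This event is the projection of a Borel set, so it is universally measurable. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\delta$. We do not optimize any of these constants.

Each observation of cluster $i$ receives a weight $w_i\in(0,1]$, and we write
$$
a_i=m_iw_i,\qquad A=\sum_{i=1}^n a_i,\qquad G=A-2k.
$$
The weights are \emph{admissible} if $G>0$. Any $k$ observations then carry less than half of the total weight, which is the breakdown condition of \citet{NLO07b} and \citet{EBG14}.

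To define the estimator, we index the observations and their weights by $j=1,\dots,N$. We choose a scale $\rho>0$ and a partition of the indices into \emph{blocks} $B$, with weights $a_B=\sum_{j\in B}w_j$. A block is \emph{light} if $w_j\le1/8$ for all $j\in B$. Every block which is not light must be a singleton.

Let $\psi(t)=\max(-1,\min(1,t))$ be Huber's function. For a unit vector $v$, let $\mu_B(v)$ be a solution $\mu$ of
$$
\sum_{j\in B}\psi\big(w_j(v\T Y_j-\mu)/\rho\big)=0,
$$
and let $\mu(v)$ be a median of the $\mu_B(v)$ for the weights $a_B$. Thus $\mu(v)$ estimates $v\T\theta$.

It remains to select the directions $v$. Let $\cM$ be the set of positive semidefinite $d\times d$ matrices with trace one, and write $\|z\|_M^2=z\T Mz$. With $s=72\rho$, we set
\begin{multline*}
L_B(x,M,y)=\frac1{2a_B}\sum_{j\in B}y_j+\frac1{s^2}\Big\|\frac1{a_B}\sum_{j\in B}(1-y_j)w_j(Y_j-x)\Big\|_M^2\\
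+\frac1{s^2a_B}\sum_{j\in B}(1-y_j)w_j^2\|Y_j-x\|_M^2
\end{multline*}
and
$$
\ell_B(x,M)=\min\big\{1,\min_yL_B(x,M,y)\big\},\qquad F_x(M)=\sum_Ba_B\,\ell_B(x,M).
$$
Here $y$ ranges over $[0,1]^B$ if $B$ is light, and $y=0$ otherwise. The variable $y_j$ is the extent to which observation $j$ is discarded.

\begin{defi}\label{d22}
Start from the vector $x$ whose coordinates are the values of $\mu$ on the canonical basis. Repeat the following steps at most $d$ times.
\begin{enumerate}[(1)]
\item Find $M\in\cM$ maximizing $F_x$ up to an additive error $A/16$, and an orthonormal basis of eigenvectors of $M$.
\item If some $v$ in this basis satisfies $|\mu(v)-v\T x|>12\rho$, replace $x$ by $x+(\mu(v)-v\T x)v$. Otherwise, stop.
\end{enumerate}
The weighted estimator $\widehat\theta^w$ is the last value of $x$.
\end{defi}

The function $F_x$ is concave, being a positive combination of minima of affine functions of $M$. Its evaluation requires one convex quadratic program per block. The ellipsoid method therefore performs the maximization in time polynomial in $N$, $d$ and the logarithm of the magnitude of the inputs. Counting diagonalization as a polynomial operation, as usual, $\widehat\theta^w$ is computed in polynomial time.

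\section{Minimax results}

We use the following conditions, where $r_1,\dots,r_n\in[0,1]$ are given.
\begin{ass}[A\ref{a31}]\label{a31}
For all $i$, all $j\ne j'$ and all unit vectors $v$:
\begin{enumerate}[(a)]
\item $\Var(v\T X_{ij})\le1$ (also when $m_i=1$);
\item $\Cov(v\T X_{ij},v\T X_{ij'})\le r_i$.
\end{enumerate}
\end{ass}
We denote by $\cP$ the corresponding class of laws. Any other known bound in A\ref{a31}(a) reduces to this one by scaling. The choice $r_i=1$ allows arbitrary dependence in cluster $i$. The mean of cluster $i$ has covariance matrix at most $\tau_iI$, where
$$
\tau_i=r_i+\frac{1-r_i}{m_i}.
$$
For admissible weights, we define
\begin{equation}\label{e31}
\Phi(w)=\frac1G\sum_{i=1}^na_iw_i+\frac d{G^2}\sum_{i=1}^na_i\min(a_i,G)\,(\tau_i+w_i).
\end{equation}
The first sum plays the role of a squared bias. The second one resembles the variance of a weighted mean, with $\tau_i$ increased by $w_i$.

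\begin{theo}\label{t31}
Let $\Phi^*$ be the infimum of $\Phi$ over admissible weights. For all $d$, $n$, $(m_i)$, $(r_i)$ and $0\le k<N/2$,
$$
c\,\Phi^*\le R(\cP)\le C\delta^{-2}\,\Phi^*.
$$
For each admissible $w$, the error $C\delta^{-2}\Phi(w)$ is achieved by $\widehat\theta^w$, with the blocks and the scale given in the proof. The result is unchanged if the infimum is restricted to weights which are equal on clusters with the same $(m_i,r_i)$.
\end{theo}

\begin{proof}
1) \emph{Upper bound.} Set $Z_j=X_j-\theta$ and, for each block,
$$
\overline Z_B=\frac1{a_B}\sum_{j\in B}w_jZ_j,\qquad
\Gamma_B=\overline Z_B\overline Z_B\T+\frac1{a_B}\sum_{j\in B}w_j^2Z_jZ_j\T .
$$
We need two lemmas, which are proved in the Appendix. The first one is deterministic: it holds for any points $X_j$ and any vector $\theta$.

\begin{lem}\label{l31}
Suppose that the weights are admissible and that
\begin{equation}\label{e32}
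\sup_{M\in\cM}\sum_Ba_B\ind\{\tr(M\Gamma_B)>\rho^2\}\le\frac G4 .
\end{equation}
Then $\|\widehat\theta^w(Y)-\theta\|\le K\rho$ for all $Y\in\cY_k(X)$, with $K=2880$.
\end{lem}

For a positive semidefinite matrix $H$, let $\|H\|_{(q)}$ be the sum of its $\min(q,d)$ largest eigenvalues.

\begin{lem}\label{l32}
Let $H_1,\dots,H_q$ be independent random positive semidefinite matrices, and let $b_1,\dots,b_q>0$. Then
\begin{multline*}
\E\sup_{M\in\cM}\sum_lb_l\min\{1,\tr(MH_l)\}\\
\le C\sup_{\|v\|=1}\sum_lb_l\,\E\min(1,v\T H_lv)+C\,\E\Big\|\sum_lb_l^2H_l\Big\|_{(q)}^{1/2}.
\end{multline*}
\end{lem}

We choose the blocks as follows. A cluster with $w_i>1/8$ is called heavy and is split into singletons. Any other cluster with $a_i\ge G/d$ forms a block. The remaining clusters are merged successively into blocks of weight in $[G/d,2G/d)$, except possibly for a last block of smaller weight.

Call \emph{group} a heavy cluster or a light block. For a group $U$ of weight $a_U$, set $\Gamma_U=a_U^{-1}\sum_{B\subset U}a_B\Gamma_B$. These matrices are independent, and
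\begin{equation}\label{e33}
\sum_{B\subset U}a_B\ind\{\tr(M\Gamma_B)>\rho^2\}\le a_U\min\{1,\tr(M\Gamma_U)/\rho^2\}.
\end{equation}
Moreover $\E\Gamma_U\preceq\gamma_UI$, where $\gamma_U=16w_i$ for a heavy cluster $i$, and
$$
\gamma_U=\frac1{a_U^2}\sum_{i\in U}a_i^2\tau_i+\frac1{a_U}\sum_{i\in U}a_iw_i
$$
for a light block, the sums being over its clusters.

Write $\Phi=\Phi(w)$. A group with $a_U>2G$ is a single cluster, so $\gamma_U\le16(\tau_i+w_i)$. Since $\tr(M\Gamma_U)\le\tr\Gamma_U$, these groups contribute at most
$$
\frac{16d}{\rho^2}\sum_{i:\,a_i>2G}a_i(\tau_i+w_i)\le\frac{16G\Phi}{\rho^2}
$$
to the expectation of the left side of \eqref{e32}. For the other groups we have $a_i\le2\min(a_i,G)$, and either $a_U=a_i$ or $a_U\le 2G/d$. Summing over them gives
\begin{equation}\label{e34}
d\sum_Ua_U^2\gamma_U\le16\sum_{i:\,a_i\le2G}\big\{d\,a_i^2(\tau_i+w_i)+2Ga_iw_i\big\}\le32\,G^2\Phi .
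\end{equation}

We apply Lemma~\ref{l32} to these groups, with $b_U=a_U$ and $H_U=\Gamma_U/\rho^2$. Bounding $\|\cdot\|_{(q)}$ by the trace, we see from \eqref{e34} that its last term is at most $CG\sqrt\Phi/\rho$. Its first term is at most $C\sum_Ua_U\min(1,\gamma_U/\rho^2)$, and this sum has three parts:
\begin{itemize}
\item heavy clusters contribute at most $16G\Phi/\rho^2$;
\item light blocks with $a_U\ge G/d$ contribute at most $32G\Phi/\rho^2$, by \eqref{e34};
\item the last block contributes at most $a_U\sqrt{\gamma_U}/\rho\le G\sqrt{32\Phi}/\rho$.
\end{itemize}
Hence the left side of \eqref{e32} has expectation at most $CG(\Phi/\rho^2+\sqrt\Phi/\rho)$. Take for $\rho$ a large absolute multiple of $\sqrt\Phi/\delta$. By Markov's inequality, \eqref{e32} holds with probability at least $1-\delta$, and Lemma~\ref{l31} gives the upper bound.

\medskip
2) \emph{Lower bound.} We use the following form of the posterior symmetrization of \citet{PN26}, also proved in the Appendix.

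\begin{lem}\label{l33}
Let $\theta$ be random and let $\Pp_\theta$ be the conditional law of $X$. Let $S$ be a random set of indices, and $W$ a random variable which determines $S$ and all the observations outside $S$. Suppose that, given $W$, $\theta$ is Gaussian with covariance matrix $\sigma_W^2I$. Suppose also that $\Pp_\theta$ has mean $\theta$ and belongs to $\cC$, except for a set of $\theta$ of probability at most $10^{-4}$. If
$$
\Pp\big(|S|\le2k,\ d\sigma_W^2\ge t\big)\ge1/200,
$$
then $R(\cC)\ge t/4$.
\end{lem}

Fix $u>0$. We show that either some admissible $w$, equal on clusters with the same $(m_i,r_i)$, satisfies $\Phi(w)\le16u$, or $R(\cP)\ge cu$. This yields the lower bound and the last assertion of the theorem.

\emph{Candidate weights.} For $g>0$, let $w_i\in(0,1)$ solve
\begin{equation}\label{e35}
1-w_i=\frac{w_i}u+\frac du\,p_i\,(\tau_i+w_i),\qquad p_i=\min\Big(1,\frac{m_iw_i}g\Big).
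\end{equation}
The right side increases from $0$, so the solution is unique and continuous in $g$. Set $\bar w_i=1-w_i$ and $Q(g)=\sum_ia_i\bar w_i$.

If $Q(g)=g$ for some $g$, we fix this $g$. If moreover $G\ge g/4$, then the weights are admissible. As $t\mapsto\min(a_i,t)/t^2$ decreases, \eqref{e35} gives
$$
\Phi(w)\le\frac{16}g\sum_ia_i\{w_i+d\,p_i(\tau_i+w_i)\}=\frac{16u\,Q(g)}g=16u,
$$
which is the first alternative. If $Q(g)=g$ has no solution, then $Q(g)<g$ for all $g$, because $Q$ is bounded and continuous. Since $\bar w_i\ge w_i/u$, we get $\sum_im_iw_i^2\le ug$, and we fix $g$ so small that $A\le1/2$. Two cases remain:
\begin{equation}\label{e36}
\big[\,Q(g)=g\ \text{ and }\ A<2k+g/4\,\big]\quad\text{or}\quad\big[\,Q(g)\le g\ \text{ and }\ A\le1/2\,\big].
\end{equation}

\emph{The least favourable laws.} Put $e_i=w_i(1-\bar w_i/2)$, so that
$$
w_i/2\le e_i\le w_i,\qquad 1-e_i\le3\bar w_i/2 .
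$$
We say that cluster $i$ has type 1 if $w_i/u\ge\bar w_i/2$. Otherwise, it has type 2 if $w_i\le3/4$ and type 3 if $w_i>3/4$. For types 2 and 3, \eqref{e35} implies
\begin{equation}\label{e37}
\bar w_i\le\frac{2d}u\,p_i(\tau_i+w_i).
\end{equation}
Let $f_i=1-e_i$ for types 1 and 2, and $f_i=\min(1/2,2g/a_i)$ for type 3. Let $q_i=(1-e_i)/f_i$. Then $q_i=1$ for types 1 and 2. For type 3, we have $q_i\le3/4$, because $\bar w_i<1/4$ and $a_i\bar w_i\le g$.

Take $\theta\sim\cN(0,\kappa uI/d)$ with $\kappa=10^{-4}/6$, and Bernoulli variables $\alpha_i$ and $\xi_{ij}$ with parameters $q_i$ and $f_i$. Define
$$
X_{ij}=\theta+\eta_{ij}+\alpha_i\zeta_i\,\frac{\xi_{ij}-f_i}{1-f_i}.
$$
For type 1, we set $\eta_{ij}=0$ and $\zeta_i=-\theta$. For types 2 and 3, $(\eta_{ij})_j$ is centred Gaussian with covariance matrices $I/2$ and cross-covariance matrices $r_iI/2$, and
$$
\zeta_i\sim\cN(0,\sigma_i^2I),\qquad\sigma_i^2=\frac{1-f_i}{2(1-e_i)}.
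$$
The parameter $\theta$, the Bernoulli variables, the Gaussian vectors $\zeta_i$ and the arrays $(\eta_{ij})_j$ are all independent.

Given $\theta$, the last term of $X_{ij}$ is centred, and it is uncorrelated across $j$ and with $\eta$. For types 2 and 3, its covariance matrix is $I/2$. For type 1, it is $\theta\theta\T(1-e_i)/e_i$, where $(1-e_i)/e_i\le3\bar w_i/w_i\le6/u$. So $\Pp_\theta\in\cP$ whenever $\|\theta\|^2\le u/6$, and this fails with probability at most $6\kappa=10^{-4}$.

\emph{The posterior law.} Let $S=\{(i,j):\alpha_i\xi_{ij}=0\}$. Outside $S$ we have $X_{ij}=\theta+\zeta_i+\eta_{ij}$, which is $0$ for type 1. Let $W$ consist of all the Bernoulli variables and, for the clusters of types 2 and 3 with $\alpha_i=1$, of all the vectors $\theta+\zeta_i+\eta_{ij}$. In each such cluster the average of these vectors is sufficient for $\theta$. The posterior law is thus Gaussian, with
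$$
\sigma_W^{-2}=\frac d{\kappa u}+J,\qquad J=\sum_{i\text{ of type 2 or 3}}\frac{\alpha_i}{\sigma_i^2+\tau_i/2}.
$$
For type 2, we have $\sigma_i^2\ge w_i/4$, $p_i\le a_i/g$ and $\bar w_i\ge1/4$. By \eqref{e37},
$$
\frac1{\sigma_i^2+\tau_i/2}\le\frac4{\tau_i+w_i}\le\frac{8d\,p_i}{u\bar w_i}\le\frac{128d}u\,\frac{a_i\bar w_i}g .
$$
For type 3, we have $gp_i/(2a_i)\le f_i\le1/2$, and \eqref{e37} gives $\bar w_i/p_i\le4d/u$. Hence
$$
\frac{q_i}{\sigma_i^2}\le\frac{4(1-e_i)^2}{f_i}\le\frac{18\,a_i\bar w_i^2}{g\,p_i}\le\frac{72d}u\,\frac{a_i\bar w_i}g .
$$
As $Q(g)\le g$, we obtain $\E J\le128d/u$. By Markov's inequality, $d\sigma_W^2\ge cu$ outside an event of probability at most $1/200$.

\emph{The size of $S$.} We have $\E|S|=\sum_im_ie_i=A-Q(g)/2$. In the second case of \eqref{e36}, $S$ is therefore empty with probability at least $1/2$. In the first case, $\E|S|<2k-g/4$. A cluster of type 1 or 2 contributes $m_ie_i(1-e_i)\le2a_i\bar w_i$ to the variance of $|S|$. A cluster of type 3 has $m_i\le4a_i/3$ and contributes at most
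$$
\E\Big(\alpha_i\sum_j\xi_{ij}\Big)^2\le m_i(1-e_i)(1+m_if_i)\le2a_i\bar w_i(1+3g).
$$
So $\Var|S|\le2g(1+3g)\le96(1+g/4)^2$, and the one-sided Chebyshev inequality gives $\Pp(|S|\ge2k+1)\le96/97$.

In both cases, $\Pp(|S|\le2k)\ge1/97$. Since $1/97-1/200>1/200$, Lemma~\ref{l33} yields $R(\cP)\ge cu$.
\end{proof}

\begin{rmk}
The proof also provides weights which are optimal up to a constant. When $u$ exceeds a suitable multiple of $\Phi^*$, the second alternative contradicts the upper bound. It is thus enough to solve the scalar equations \eqref{e35} and $Q(g)=g$ for dyadic values of $u$, and to keep the admissible weights with the smallest $\Phi$. These weights do not depend on the data.
\end{rmk}

\begin{rmk}
If all clusters have the same $(m_i,r_i)$, the least favourable laws have i.i.d.\ clusters of exchangeable observations. The lower bound then holds under the sampling assumptions of \citet{EBG14}. For unequal clusters, our construction lets the marginal law vary from one cluster to another.
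\end{rmk}

\section{Number of clusters and optimal weights}

\subsection{Clusters of equal size}

\begin{cor}\label{c41}
Suppose that $m_i\equiv m$ and $r_i\equiv r$, and set $\tau=r+(1-r)/m$ and $b=1-2\ve$. For all $k<N/2$,
$$
R(\cP)\asymp\frac\ve b+\frac{d\,(\tau+\ve)}{b\,\max(1,nb)} .
$$
In particular, $R(\cP)$ has the order \eqref{e11} when $\ve\le1/4$.
\end{cor}
\begin{proof}
By Theorem~\ref{t31}, we may take $w_i\equiv w\in(2\ve,1]$. With $t=G/A=1-2\ve/w$,
$$
\Phi(w)=\frac wt+\frac{d\,(\tau+w)}{t\,\max(1,nt)} .
$$
The lower bound follows from $w>2\ve$ and $t\le b$. For the upper bound, take $w=\min(1,4\ve)$, which gives $t\ge b/2$. If $k=0$, let $w$ tend to $0$ instead.
\end{proof}

For $0<\ve\le1/4$, the dimension-free error $\ve$ is therefore attainable, up to a constant, if and only if $n\gtrsim d(1+\tau/\ve)$. However large the clusters are, their number must be at least of order $d$.

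A simple model explains the term $\ve d/n$. Let $X_{ij}=\theta+\zeta_i(1-\xi_{ij}/\ve)$, with independent $\zeta_i\sim\cN(0,\ve I)$ and Bernoulli variables $\xi_{ij}$ of parameter $\ve$. The observations are uncorrelated, because a few points in each cluster compensate for the shift $\zeta_i$ of all the others. Once these points are overwritten, the cluster reveals only $\theta+\zeta_i$. Contamination has created a random effect of variance $\ve$.

\subsection{Clusters of unequal size}

For $k\ge1$ and $u>0$, we set
$$
t_i(u)=\min\Big\{\frac u{d\tau_i},\ \frac{um_i}k,\ \sqrt{\frac{um_i}{kd}}\Big\},
$$
and we denote by $u_*$ the unique solution of $\sum_it_i(u)=1$.

\begin{cor}\label{c42}
For $1\le k<N/2$, we have $R(\cP)\gtrsim u_*$. If $u_*\le1/4$, then $R(\cP)\asymp u_*$, and this rate is attained with the weights $w_i=4k\,t_i(u_*)/m_i$.
\end{cor}
\begin{proof}
Let $w$ be admissible, and write $s_i=a_i/A$ and $\Phi=\Phi(w)$. Since $G\le A$,
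$$
\Phi\ge\sum_is_i\{w_i+ds_i(\tau_i+w_i)\}.
$$
The clusters for which the expression in braces is at most $2\Phi$ have $\sum s_i\ge1/2$. As $w_i\ge ks_i/m_i$, each of them satisfies $s_i\le t_i(2\Phi)$. From $t_i(4u)\ge2t_i(u)$ we get $\sum_it_i(8\Phi)\ge1$, that is, $u_*\le8\Phi$.

Conversely, let $u_*\le1/4$ and $t_i=t_i(u_*)$. The proposed weights satisfy $w_i\le4u_*\le1$ and $G=2k$. Moreover $dt_i\tau_i\le u_*$ and $dt_iw_i\le4u_*$. Hence
$$
\Phi(w)\le2\sum_it_iw_i+4d\sum_it_i^2(\tau_i+w_i)\le28u_* .
$$
We conclude with Theorem~\ref{t31}.
\end{proof}

The share $t_i(u_*)$ of cluster $i$ is the smallest of three quantities. The first corresponds to inverse variance weights, which maximize efficiency. The second corresponds to equal weights on all observations, which maximize the breakdown point. These are the two choices compared by \citet{EBG14}. The third is proportional to $\sqrt{m_i}$. It limits the random effect that contamination can create, and it downweights large clusters even when $r_i=0$.

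\section{Maximal correlation}

Condition A\ref{a31}(b) concerns only linear functions of the observations. We now impose it on all functions, for clusters of a common size $m$.

\begin{ass}[A\ref{a51}]\label{a51}
For some given $r\in[0,1]$:
\begin{enumerate}[(a)]
\item all the $X_{ij}$ have the same law $P$, with covariance matrix at most $I$;
\item $\Cov(f(X_{ij}),f(X_{ij'}))\le r\Var f(X_{11})$ for all $i$, all $j\ne j'$ and all $f\in L^2(P)$.
\end{enumerate}
\end{ass}
We denote this class by $\cQ$, so that $\cQ\subset\cP$. Condition A\ref{a51}(b) holds when two observations of a cluster have maximal correlation at most $r$. In the notation of \citet{EBG14}, it gives $C_{\theta,i}\preceq rB_\theta$ for every score function. It thus controls the asymptotic variances of all M-estimators at once.

\begin{theo}\label{t51}
Suppose that $m_i\equiv m$, $1/m\le r\le1$ and $\ve\le1/4$. Set $\Lambda=\ve d\sqrt r/n$. Then
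$$
R(\cQ)\asymp\ve+\frac{dr}n+\Lambda^{2/3}+\Lambda .
$$
The upper bound is attained by $O(\log(2dN))$ applications of Definition~\ref{d22}.
\end{theo}

\begin{proof}
1) \emph{Upper bound.} Here $\tau\le2r$. If $k=0$ or $n>d$, Corollary~\ref{c41} suffices, so we assume that $k\ge1$ and $n\le d$. We take $w_i\equiv w=4\ve$, which gives $G=A/2$. The blocks are the clusters if $w\le1/8$, and singletons otherwise. Let
$$
p=\min(p_0,\Lambda^{2/3}),\qquad L=\sqrt{d/p},
$$
where $p_0>0$ is small and depends only on $\delta$. We denote by $\pr_x$ the projection onto the ball with centre $x$ and radius $L$.

\emph{Truncation around $\theta$.} Set $Z^\circ_{ij}=\pr_\theta(X_{ij})-\theta$ and
$$
\overline Z_i=\frac1m\sum_jZ^\circ_{ij},\qquad V_i=\frac1m\sum_jZ^\circ_{ij}(Z^\circ_{ij})\T,\qquad\Gamma_i^\circ=\overline Z_i\overline Z_i\T+wV_i .
$$
We have $\E V_i\preceq I$ and $\E\|Z^\circ_{ij}\|^4\le L^2d=d^2/p$. Since $\Pp(\|X_{ij}-\theta\|>L)\le p$, the Cauchy--Schwarz inequality in each direction gives $\|\E Z^\circ_{ij}\|^2\le p$. Applying A\ref{a51}(b) to the linear forms in $Z^\circ_{ij}$ and to the entries of $Z^\circ_{ij}(Z^\circ_{ij})\T$, we obtain
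$$
\E\Gamma_i^\circ\preceq(\tau+p+w)I,\qquad\E\|\overline Z_i\|^2\le d\tau+p,\qquad\E\|V_i-\E V_i\|_F^2\le\tau d^2/p,
$$
where $\|\cdot\|_F$ is the Frobenius norm. The sum of the $n$ largest eigenvalues of a symmetric matrix is subadditive and is at most $\sqrt n\,\|\cdot\|_F$. By independence of the clusters,
$$
\E\Big\|\sum_i\Gamma_i^\circ\Big\|_{(n)}\le n(d\tau+p)+w\big(n^2+nd\sqrt{\tau/p}\big).
$$
Let $\Psi=\ve+dr/n+p+\Lambda/\sqrt p$, which is at most a constant times the announced rate. The last display is at most $Cn^2\Psi$, and $\tau+p+w\le C\Psi$ because $n\le d$. Take for $\rho_0$ a large absolute multiple of $\sqrt\Psi/\delta$. Lemma~\ref{l32} with $b_i=1/n$ shows that, with probability at least $1-\delta/4$,
\begin{equation}\label{e51}
\sup_{M\in\cM}\frac1n\sum_i\min\{1,32\tr(M\Gamma_i^\circ)/\rho_0^2\}\le\frac1{16}.
\end{equation}

\emph{Truncation around an estimate.} Let $\nu_i$ be the proportion of indices $j$ with $\|X_{ij}-\theta\|>L/2$. Then $\E\nu_i\le4p$, so $n^{-1}\sum_i\nu_i\le16p/\delta$ with probability at least $1-\delta/4$. Since $\Phi(w)\le10d$, Theorem~\ref{t31} gives a preliminary estimator which, with probability at least $1-\delta/4$, lies within $D_0=C\sqrt d/\delta$ of $\theta$ for all $Y\in\cY_k(X)$. We work on the intersection of these three events, and take $p_0$ so small that $D_0\le L/2$.

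Let $x$ be any point with $\|x-\theta\|\le D$, where $2K\rho_0\le D\le D_0$. The map $z\mapsto z-\pr_0(z)$ is $1$-Lipschitz. Moreover, both $\pr_x$ and $\pr_\theta$ fix the points within $L/2$ of $\theta$. Therefore
$$
\|\pr_x(X_{ij})-\pr_\theta(X_{ij})\|\le D\,\ind\{\|X_{ij}-\theta\|>L/2\}.
$$
Let $\Gamma_i(x)$ be the matrix $\Gamma_U$ of \eqref{e33} for cluster $i$ of the sample $\pr_x(X)$. When $w>1/8$ we have $1+w\le16w$. For either choice of blocks, it follows that
$$
\tr(M\Gamma_i(x))\le32\tr(M\Gamma_i^\circ)+64\nu_iD^2 .
$$
Take $\rho=D/(2K)\ge\rho_0$. By \eqref{e33} and \eqref{e51}, the left side of \eqref{e32} for the sample $\pr_x(X)$ is at most
$$
A\Big(\frac1{16}+256K^2\,\frac{16p}\delta\Big)\le\frac A8=\frac G4,
$$
provided $p_0$ is small enough. As $\pr_x(Y)\in\cY_k(\pr_x(X))$, Lemma~\ref{l31} shows that $\widehat\theta^w(\pr_x(Y))$ lies within $D/2$ of $\theta$.

The three events do not depend on $x$, so this step can be iterated from the preliminary estimator. We stop as soon as $D<2K\rho_0$. Since $\Psi\ge1/N$, this takes $O(\log(2dN))$ steps, and the final squared error is $\lesssim\Psi$.

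\medskip
2) \emph{Lower bound.} We apply Lemma~\ref{l33} to three families of laws. We use Mehler's formula: if $U,E$ are independent $\cN(0,I)$ vectors, $|\beta|\le1$, and $\varphi=\sum_l\varphi_l$ is the Hermite expansion by degree of a square integrable function, then
$$
\E\big[\varphi(\beta U+\sqrt{1-\beta^2}E)\mid U\big]=\sum_l\beta^l\varphi_l(U).
$$
Below, the $U_i$ and $E_{ij}$ are $\cN(0,I)$ vectors, and all auxiliary variables are independent of each other and of $\theta$.

First, take $X_{ij}=\theta+\sqrt r\,U_i+\sqrt{1-r}\,E_{ij}$, which satisfies A\ref{a51} by Mehler's formula. With $S=\emptyset$, $W=X$ and $\theta\sim\cN(0,\tau I/n)$, we get $R(\cQ)\ge c\,dr/n$. This settles the case $k=0$, and we now assume $k\ge1$.

Second, take $X_{ij}=h_{ij}\theta/\ve$, where the $h_{ij}$ are Bernoulli with parameter $\ve$. Then A\ref{a51} holds if $\|\theta\|^2\le\ve$. Let $S=\{h_{ij}=1\}$, $W=(h_{ij})$ and $\theta\sim\cN(0,\kappa\ve I/d)$. The posterior equals the prior, and $\E|S|=k$ gives $\Pp(|S|\le2k)\ge1/2$. Hence $R(\cQ)\ge c\ve$.

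Now set $p=\min(1,\Lambda^{2/3})$, so that $\Lambda/\sqrt p=\max(\Lambda^{2/3},\Lambda)$. It remains to prove that $R(\cQ)\ge c\Lambda/\sqrt p$. If $p<2\ve$, then $\Lambda/\sqrt p=p<2\ve$. If $r>\ve^2/p$, then $\Lambda/\sqrt p<dr/n$. Both cases are already covered, so we assume that $p\ge2\ve$ and $r\le\ve^2/p$.

Put $\pi=\ve/p\le1/2$, and define $\lambda>0$ by $\lambda^2=\pi\sqrt{r/p}$. Then $\lambda\le\pi$. Let $\beta_{ij}$ equal $\lambda$ with probability $1-\pi$, and $-\lambda(1-\pi)/\pi$ with probability $\pi$. We have $|\beta_{ij}|\le1$ and
\begin{equation}\label{e52}
\E\beta_{ij}=0,\qquad|\E\beta_{ij}^l|\le\E\beta_{ij}^2\le\lambda^2/\pi=\sqrt{r/p}\quad(l\ge2).
\end{equation}
With Bernoulli variables $h_{ij}$ of parameter $p$, the third family is
$$
X_{ij}=h_{ij}\Big(\frac\theta p+\frac{\beta_{ij}U_i+(1-\beta_{ij}^2)^{1/2}E_{ij}}{\sqrt{2p}}\Big).
$$
The numerator of the last fraction is $\cN(0,I)$. So the observations have a common law, with mean $\theta$ and covariance matrix $I/2+\theta\theta\T(1-p)/p$. Thus A\ref{a51}(a) holds if $p=1$ or $\|\theta\|^2\le p/2$.

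To check A\ref{a51}(b), fix $\theta$ and $f$, and set $\varphi(z)=f(\theta/p+z/\sqrt{2p})$. The observations of cluster $i$ are i.i.d.\ given $U_i$. Mehler's formula and \eqref{e52} give
\begin{align*}
\Cov(f(X_{ij}),f(X_{ij'}))&=\Var\E[f(X_{ij})\mid U_i]=p^2\sum_{l\ge2}(\E\beta_{ij}^l)^2\,\E\varphi_l(U_i)^2\\
&\le rp\Var\varphi(U_i)\le r\Var f(X_{ij}),
\end{align*}
where the last inequality follows by conditioning on $h_{ij}$.

Let $S=\{h_{ij}=1,\ \beta_{ij}\ne\lambda\}$. Again $\E|S|=k$, so $\Pp(|S|\le2k)\ge1/2$. Let $W$ consist of all the $h_{ij}$, $\beta_{ij}$, $E_{ij}$ and of the $n$ vectors $\theta+\lambda\sqrt{p/2}\,U_i$. It determines all the observations outside $S$. It adds
$$
\frac{2n}{\lambda^2p}=\frac{2d\sqrt p}\Lambda
$$
to the precision of a Gaussian prior. Take $\theta\sim\cN(0,\kappa\Lambda I/(d\sqrt p))$, so that $d\sigma_W^2\ge c\Lambda/\sqrt p$. If $p<1$, then $\Lambda/\sqrt p=p$ and $\Pp(\|\theta\|^2>p/2)\le2\kappa$. Lemma~\ref{l33} therefore applies in all cases and completes the proof.
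\end{proof}

\begin{rmk}
With $p=1$, the third family has the Gaussian marginal law $\cN(\theta,I/2)$. For $r\le\ve^2$, the lower bound $c\,\ve d\sqrt r/n$ therefore holds even if the marginal law is known to be Gaussian, with known covariance matrix. It is not an effect of heavy tails.
\end{rmk}

To compare the results, suppose that $1/m\le r\le\ve\le1/4$, and consider the number of clusters needed for a squared error of order $\ve$. The effective sample size predicts $n\gtrsim dr/\ve$. The necessary and sufficient condition is $n\gtrsim d\sqrt{r/\ve}$ under A\ref{a51}, and $n\gtrsim d$ under A\ref{a31}. We have not determined the rate under A\ref{a51} for unequal sizes, for $r<1/m$ or for $\ve>1/4$.

\appendix
\section{Proof of the auxiliary results}

\subsection{Proof of Lemma~\ref{l31}}
Let $S=\{j:Y_j\ne X_j\}$. We call a block \emph{regular for $M$} if $|S\cap B|<a_B$ and $\tr(M\Gamma_B)\le\rho^2$. A regular singleton has not been replaced, since its weight is at most one. The blocks with $|S\cap B|\ge a_B$ have total weight at most $k$, and $A=2k+G$. By \eqref{e32}, the blocks regular for a given matrix weigh more than $A/2$, and those regular for two given matrices weigh at least $A/2$.

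We establish three facts. In their proofs we write $a=a_B$, sums are over $B$, and
$$
\alpha=\|\overline Z_B\|_M,\qquad\beta^2=\frac1a\sum w_j^2\|Z_j\|_M^2 .
$$
Thus $\alpha^2+\beta^2\le\rho^2$ for a regular block.

\smallskip
(i) \emph{For every unit vector $v$, $|\mu(v)-v\T\theta|\le4\rho$.}

It suffices to prove this for $\mu_B(v)$ when $B$ is regular for $M=vv\T$. The case of a singleton is immediate. For a light block, we use $\psi(t)\le t+t^2/4$ and $\sum w_j^2\le a/8$. Each replacement changes the estimating function by at most $2$. Its value at $\mu=v\T\theta+4\rho$ is therefore less than
$$
2a+\sum\psi\Big(w_j\Big(\frac{v\T Z_j}\rho-4\Big)\Big)\le2a+\frac{a\alpha}\rho-4a+\frac{a\beta^2}{2\rho^2}+8\sum w_j^2\le0,
$$
because $\alpha/\rho+\beta^2/(2\rho^2)\le1$. The estimating function is nonincreasing, so $\mu_B(v)\le v\T\theta+4\rho$. The other inequality is symmetric.

\smallskip
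(ii) \emph{If $B$ is regular for $M$ and $\Delta=\|x-\theta\|_M\le16\rho$, then $\ell_B(x,M)\le3/4$.}

Take for $y$ the indicator of $S\cap B$. By the Cauchy--Schwarz inequality,
$$
\Big\|\frac1a\sum_{j\in S\cap B}w_jZ_j\Big\|_M\le\beta\sqrt{|S\cap B|/a}\le\beta .
$$
Hence
$$
L_B(x,M,y)\le\frac12+\frac{(\alpha+\beta+\Delta)^2+2\beta^2+2\Delta^2}{s^2}\le\frac12+\frac{5(\rho^2+\Delta^2)}{s^2}\le\frac34 .
$$

\smallskip
(iii) \emph{If $\ell_B(x,M)<1$ and $\ell_B(x',M)<1$, then $\|x-x'\|_M<10s$.}

If $B=\{j\}$ is not light, both points are within $s$ of $Y_j$ for $\|\cdot\|_M$. If $B$ is light, let $y$ and $y'$ attain the two minima, so that $\sum y_j<2a$ and $\sum y'_j<2a$. The numbers $\omega_j=w_j(1-y_j)(1-y'_j)$ satisfy $\sum\omega_j\ge a-4a/8=a/2$. Moreover,
\begin{align*}
\Big\|\sum\omega_j(Y_j-x)\Big\|_M&\le\Big\|\sum(1-y_j)w_j(Y_j-x)\Big\|_M+\sum y_j'(1-y_j)w_j\|Y_j-x\|_M\\
&\le as+\sqrt{2a}\,\sqrt{as^2}<\tfrac52\,as .
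\end{align*}
The same bound holds for $x'$. Subtracting gives $(a/2)\|x-x'\|_M<5as$.

\smallskip
We now follow the iterations. By (i), the starting point satisfies $\|x-\theta\|^2\le16d\rho^2$. An update brings the error along $v$ from more than $8\rho$ to at most $4\rho$, so it decreases $\|x-\theta\|^2$ by more than $48\rho^2$. There are thus fewer than $d/3$ updates, and the procedure stops in step (2). At that point, (i) gives $|v\T(x-\theta)|\le16\rho$ on an eigenbasis of $M$. Hence $\|x-\theta\|_M\le16\rho$.

Suppose that $\|x-\theta\|\ge40s$. Let $v=(x-\theta)/\|x-\theta\|$ and $M'=\frac{15}{16}M+\frac1{16}vv\T$, so that $\|x-\theta\|_{M'}\ge10s$. If $B$ is regular for both $M$ and $M'$, then (ii) gives $\ell_B(x,M)\le3/4$ and $\ell_B(\theta,M')\le3/4$. Then (iii) forces $\ell_B(x,M')=1$. For any other block, concavity and $0\le\ell_B\le1$ give $\ell_B(x,M')\ge\ell_B(x,M)-1/16$. Therefore
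$$
F_x(M')-F_x(M)\ge\frac14\cdot\frac A2-\frac1{16}\cdot\frac A2>\frac A{16},
$$
which contradicts the choice of $M$. So $\|x-\theta\|<40s=K\rho$. \qed

\subsection{Proof of Lemma~\ref{l32}}
Set $f_l(v)=b_l\min(1,v\T H_lv)$. We first reduce to matrices of rank one by Gaussian rounding, as in \citet{DL22}. Fix the $H_l$, and let $\xi\sim\cN(0,M)$. The variable $\xi\T H_l\xi$ has mean $t=\tr(MH_l)$ and second moment at most $3t^2$. By the Paley--Zygmund inequality, it is at least $t/2$ with probability at least $1/12$. So $b_l\min(1,t)\le24\,\E_\xi f_l(\xi)$. Since $f_l(\xi)\le(1+\|\xi\|^2)f_l(\xi/\|\xi\|)$ and $\E\|\xi\|^2=1$,
$$
\sup_{M\in\cM}\sum_lb_l\min\{1,\tr(MH_l)\}\le48\sup_{\|v\|=1}\sum_lf_l(v).
$$
Symmetrization with independent standard Gaussian variables $g_l$ gives
$$
\E\sup_v\sum_lf_l(v)\le\sup_v\sum_l\E f_l(v)+\sqrt{2\pi}\;\E\sup_v\sum_lg_lf_l(v).
$$

We now condition on the $H_l$ and set $H=\sum_lb_l^2H_l$. As $t\mapsto\min(1,t^2)$ is $2$-Lipschitz,
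\begin{equation}\label{ea1}
\sum_l(f_l(v)-f_l(v'))^2\le4\,(v-v')\T H(v-v')\qquad(v,v'\in\R^d).
\end{equation}
Let $\Pi$ be the projection onto the span of $\min(q,d)$ leading eigenvectors of $H$. The Sudakov--Fernique inequality \citep[Theorem 7.2.11]{Ve18} states that, of two centred Gaussian processes, the one with smaller $L^2$ increments has the smaller expected supremum. By \eqref{ea1}, we may compare $\sum_lg_lf_l(\Pi v)$ with $2\gamma\T H^{1/2}\Pi v$, where $\gamma\sim\cN(0,I)$. This gives
$$
\E_g\sup_v\sum_lg_lf_l(\Pi v)\le2\,\E\|\Pi H^{1/2}\gamma\|\le2\|H\|_{(q)}^{1/2}.
$$
The remaining eigenvalues of $H$, if any, are at most $\|H\|_{(q)}/q$. By \eqref{ea1} and the Cauchy--Schwarz inequality,
$$
\E_g\sup_v\sum_lg_l\big(f_l(v)-f_l(\Pi v)\big)\le\sqrt q\cdot2\big(\|H\|_{(q)}/q\big)^{1/2}=2\|H\|_{(q)}^{1/2}.
$$
Adding the two bounds and taking expectations proves the lemma. \qed

\subsection{Proof of Lemma~\ref{l33}}
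Let $(\theta',X')$ be a conditionally independent copy of $(\theta,X)$ given $W$. The samples $X$ and $X'$ agree outside $S$. Given $W$, $\|\theta-\theta'\|^2$ is distributed as $2\sigma_W^2\chi_d^2$, and $\Pp(\chi^2_d\ge d/2)\ge1/12$ by the Paley--Zygmund inequality. With probability at least $1/2400$, we thus have both $|S|\le2k$ and $\|\theta-\theta'\|^2\ge t$.

On this event, splitting $S$ into two parts of size at most $k$ produces a sample $Y\in\cY_k(X)\cap\cY_k(X')$. For any estimator, $\widehat\theta(Y)$ is at squared distance at least $t/4$ from $\theta$ or from $\theta'$. As $(\theta,X)$ and $(\theta',X')$ have the same law,
$$
\Pp\Big(\sup_{Y\in\cY_k(X)}\|\widehat\theta(Y)-\theta\|^2\ge t/4\Big)\ge\frac1{4800}>2\cdot10^{-4}.
$$
The exceptional values of $\theta$ have probability at most $10^{-4}$. So this event has probability greater than $10^{-4}\ge\delta$ under some $\Pp_\theta\in\cC$, and $R(\cC)\ge t/4$. \qed

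\end{document}
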